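# Conditional independence in chain event graphs and symbolic determinants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chain event graphs were introduced so that the conditional independencies of an asymmetric model could be read from a graph, as d-separation reads them from a Bayesian network. We determine how hard this task is for an arbitrary staging. For random variables spelt out by labels on the edges, we give a complete test which runs in randomised polynomial time, and we prove that the problem is polynomially equivalent to deciding whether a symbolic determinant vanishes. A complete separation criterion with efficiently checkable derivations would therefore imply new circuit lower bounds. Two kinds of criterion are excluded unconditionally. No criterion that reads only topology and colour classes, and is definable in fixed-point logic with counting, is sound and complete, even when no route meets a stage twice. When stages may recur, a sound and complete system of rules acting on the elicited equalities can require size $2^{N^{\Omega(1)}}$ on graphs with $N$ positions. Finally, if the order of the measurement variables may depend on the route, the problem is coNP-complete.

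## 1 Introduction

Much of the usefulness of a Bayesian Network (BN) comes from d-separation. The criterion is sound, it finds every conditional independence between sets of vertices that the network implies, and it needs only a search for paths [8]. Smith and Anderson [19] introduced the *Chain Event Graph* (CEG) to bring these benefits to models elicited as event trees. They showed how to read many statements from its cuts and stalks, and they asked which functions of an observation retain all its information about a variable of interest. Their criteria are sufficient conditions, and a full analogue of d-separation has been sought since.

Thwaites and Smith [20] proved a separation theorem for uncoloured CEGs, and a d-separation theorem for CEGs is announced in [18]. Call a CEG *square-free* if no route meets a stage twice [9]. The route is then a function of independent variables, one for each stage. So the criterion of Garrabrant *et al* [7] for factored spaces applies, and is complete. It is, however, stated on an exponentially large sample space, and it does not cover recurring stages, which the definitions in [19] allow. For context-specific BNs, which are a more succinct language, implication is coNP-hard [4].

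A small example shows what colours can do. Let $X_0$ record which of two edges a unit takes from the root. In either case the same coin, with unknown probability $t$ of heads, is then tossed twice. After the first edge, the unit reaches a position $w^*$ exactly when the tosses are heads then tails. After the second, it does so exactly when they are tails then heads. Both events have probability $t(1-t)$, so reaching $w^*$ is independent of $X_0$. Yet no interior position lies on every route. The independence holds because two different subgraphs compute the same polynomial.

We show that this is the general situation. Each query is the vanishing of a determinant of polynomial size, and each determinant identity is a query as simple as the one above. This gives a complete algorithm, and also allows us to prove that criteria in the style of d-separation cannot replace it.

The tools come from complexity theory. Random evaluation was used to compare branching programs in [1] and probabilistic automata in [13]. The pairing of tosses in the example is due to von Neumann [21]. Our impossibility results use the argument of Kabanets and Impagliazzo [12], the construction of Cai, Fürer and Immerman [2], and monotone lower bounds for matching [3, 16].

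Section 2 fixes definitions. Section 3 gives the test and answers the question about functions of an observation. Section 4 proves the converse reduction. Section 5 contains the two unconditional impossibility theorems and the coNP-completeness result. The final section states what remains open.

## 2 Some Background on CEGs and Branching Programs

### 2.1 Coloured graphs and their variables

**Definition 1** A *coloured graph* is a finite directed acyclic multigraph with a root $w_0$ and a sink $w_\infty$, in which every vertex lies on a root-to-sink path. These paths are called *routes*. The vertices other than $w_\infty$ are partitioned into *stages*. Each stage has its own set of colours, and each of its vertices has exactly one outgoing edge of each of these colours, and no others. The graph is *binary* if every stage has two colours.

Unfolding a coloured graph gives a staged tree. The CEG of that tree is obtained by merging vertices that have the same set of colour sequences to the sink, and the resulting vertices are its *positions*. Merging takes polynomial time, working backwards from the sink. It does not change the set of routes, since a route is determined by its colours. The undirected edges of [19] join positions in the same stage.

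A *parameter* $\theta$ gives each stage a strictly positive distribution on its colours. The probability $\pi(\lambda)$ of a route $\lambda$ is the product of the probabilities of the colours along it. The graph *implies* $X\coprod Y\mid Z$ if this statement holds for every parameter.

**Definition 2** Attach to each edge either a letter or nothing. The word spelt out by the route is a *labelled variable*.

Indicators of positions are labelled variables. So are the position reached in a fine cut, and the parts of the route before and after that cut. So is any subvector of the measurement variables, provided they occur in the same order on all routes. Our test does not require the graph to be merged, and on a staged tree every random variable is a labelled variable. The size of a query is the size of the graph together with its labels.

Our hardness results mostly concern one very special query.

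**Definition 3** Suppose that $w_0$ has two outgoing edges, and that $w_0$ and another vertex $w^*$ are each alone in their stage. Let $X_0$ be the first edge of the route and let $I(w^*)$ indicate whether it passes through $w^*$. The *root query* is $X_0\coprod I(w^*)$.

The root query says that $P(w^*\mid X_0)$ is the same for both values of $X_0$. Both of its variables are determined by the colours of the route, so merging does not affect it.

### 2.2 Branching programs: a review

An algebraic *branching program* is a directed acyclic multigraph with a source and a sink, each edge of which has as its weight $1$, $-1$ or an indeterminate. It computes the sum, over all source-to-sink paths, of the product of the weights on the path. An integer affine form has a program of size polynomial in its length, so such forms, and products of them, may be used as weights.

A *symbolic determinant* is the determinant of a matrix of integer affine forms. The generic $n\times n$ determinant has a branching program that can be constructed in time polynomial in $n$ [14]. Conversely, if $A$ is the weighted adjacency matrix of a program, the program computes an entry of $(I-A)^{-1}$. Since $\det(I-A)=1$, this entry is a cofactor of $I-A$. So testing whether a program computes zero is polynomially equivalent to testing whether a symbolic determinant vanishes identically. The latter problem goes back to Edmonds [5], and no deterministic polynomial time algorithm for it is known.

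We use the following lemma of Schwartz [17]. If the coordinates of a point are drawn independently and uniformly from a finite set $S$, then a non-zero polynomial of total degree $d$ vanishes there with probability at most $d/|S|$.

## 3 A Complete Test for Conditional Independence

### 3.1 The polynomial of a query

A query may involve exponentially many values $(x,y,z)$, each giving an equation with exponentially many terms. All these equations can be collected into one small program.

**Theorem 1** *Given a coloured graph and labelled variables $X,Y,Z$, one can construct in polynomial time a branching program which computes zero if and only if the graph implies $X\coprod Y\mid Z$.*

**Proof.** In each stage, treat the probabilities of all colours but one as indeterminates, and write the last as one minus their sum. The parameters then form a non-empty open set, and the probability of every event is a polynomial.

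Let $L$ be the greatest length of a route. For each letter $a$ and each $i\le L+1$, take new indeterminates $\xi_{i,a},\eta_{i,a},\zeta_{i,a}$. For a word $x=x_1\cdots x_l$ write $\xi^x=\prod_i\xi_{i,x_i}$, and similarly for $\eta$ and $\zeta$. Distinct words give distinct monomials. With $\#$ a new letter, put

$$
D=\sum_{x,y,z}\big[p(x,y,z)\,p(z)-p(x,z)\,p(y,z)\big]\,\xi^x\eta^y\zeta^{z\#}. \tag{1}
$$

The statement is implied exactly when every bracket vanishes on the open set of parameters. This happens exactly when $D$ is the zero polynomial. Expanding the products gives $D=D_1-D_2$, where

$$
D_r=\sum_{\lambda_1,\lambda_2:\;Z(\lambda_1)=Z(\lambda_2)}\pi(\lambda_1)\pi(\lambda_2)\,\xi^{X(\lambda_1)}\eta^{Y(\lambda_r)}\zeta^{Z(\lambda_1)\#}.
$$

It is enough to construct a program for each $D_r$.

Extend the graph by an edge of probability one from $w_\infty$ to a new vertex $w_\#$, carrying the $Z$-letter $\#$ and no other letter. A vertex of the program records:

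1. the current vertices of two routes;
2. the numbers of $X$-letters and $Z$-letters read by route 1, and the number of $Y$-letters read by route $r$;
3. a state, which is either *free* or a $Z$-letter.

At the source both routes are at $w_0$, the counts are zero and the state is free. In the free state, route 1 takes any outgoing edge. If that edge has a $Z$-letter $a$, the state becomes $a$. In state $a$, route 2 takes either an edge with no $Z$-letter, leaving the state unchanged, or an edge with $Z$-letter $a$, making the state free.

The weight of a move is the probability of the edge taken, multiplied by the indeterminates of those letters on it which are counted in item 2. The counts supply their indices. Join to the sink, with weight one, every vertex at which both routes are at $w_\#$ and the state is free.

The program has polynomial size, and it is acyclic because each move advances a route. Cut two extended routes after each of their $Z$-letters. If their $Z$-words agree, taking the pieces alternately gives a source-to-sink path. Every such path arises in this way from exactly one pair of routes, and its weight is the corresponding term of $D_r$. ■

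### 3.2 An interrogation algorithm

Let the graph have $M$ edges and, for a positive integer $b$, let

$$
S=\{\,j/(M2^{b+1}) : 1\le j\le 2^b\,\}.
$$

Any choice of the indeterminates from $S$ defines a valid parameter. To answer a query, draw each indeterminate independently and uniformly from $S$ and evaluate the program of theorem 1 in one pass. Report independence if the result is zero.

**Corollary 1** *For labelled variables this algorithm takes time polynomial in $b$ and the size of the query. It accepts every implied statement, and accepts any other statement with probability at most $(5L+1)2^{-b}$. When it rejects, the statement fails at the parameter drawn.*

**Proof.** The degree of $D$ is at most $5L+1$, so the error bound is Schwartz's lemma. If $D$ is non-zero at the point drawn, then so is one of the brackets in (1). The rational numbers in the evaluation have polynomially many digits. ■

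Section 4.5 of [19] asks which functions $f$ satisfy $Y\coprod X\mid f(X)$. For possible values $x,x'$ of $X$, write $x\sim x'$ if the conditional distributions of $Y$ given $x$ and given $x'$ agree for every parameter. The statement is implied exactly when $f(x)=f(x')$ forces $x\sim x'$. So a function whose level sets are the classes of $\sim$ is a coarsest solution, and the other solutions are its refinements.

**Corollary 2** *Let $X$ and $Y$ be labelled variables. Draw a point as above and put*

$$
f^*(x)=\sum_y p(y\mid x)\,\eta^y .
$$

*Each value of $f^*$ can be computed in polynomial time. With probability at least $1-3L\,4^M2^{-b}$, the function $f^*$ is a coarsest $f$ for which the graph implies $Y\coprod X\mid f(X)$.*

**Proof.** Both $p(x)$ and $\sum_y p(x,y)\eta^y$ can be found in one pass through the graph, keeping count of the letters read and discarding paths that disagree with $x$. If $x\sim x'$ then $f^*(x)=f^*(x')$. Otherwise

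$$
\sum_y\big[p(x,y)p(x')-p(x',y)p(x)\big]\eta^y
$$

is a non-zero polynomial of degree at most $3L$, and $f^*(x)=f^*(x')$ only if it vanishes at the point drawn. There are at most $2^M$ routes, and so at most $4^M$ pairs $(x,x')$. Apply Schwartz's lemma to each pair. ■

## 4 Every Determinant is a Query

Theorem 1 might seem to have replaced a graphical problem by a much more general one. In fact the two are equivalent.

**Theorem 2** *Given a branching program computing $f(t_1,\dots,t_m)$, one can construct in polynomial time a binary CEG whose root query is implied if and only if $f$ is the zero polynomial. More precisely, writing $+$ and $-$ for the two values of $X_0$,*

$$
P(w^*\mid +)-P(w^*\mid -)=f(t_1,\dots,t_m)\prod_{l=0}^{d-1}\gamma_l(1-\gamma_l) \tag{2}
$$

*for some $d$, where the $t_j$ and $\gamma_l$ are the parameters of distinct stages.*

**Proof.** If the program has no source-to-sink path, replace it by two parallel edges of weights $1$ and $-1$. Delete the vertices that lie on no such path. By inserting edges of weight one, arrange that each vertex has at most two outgoing edges. Arrange also that the vertices lie in layers $0,\dots,d$, with each edge leading to the next layer.

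For each $l<d$ take a stage $c_l$, a coin with probability $\gamma_l$ of heads. For each $j$ take a stage $u_j$, a coin with probability $t_j$ of heads. The coloured graph has a vertex $(v,s)$ for each vertex $v$ of the program and each sign $s$. The two edges from the root lead to (source, $+$) and (source, $-$). Identify (sink, $-$) with $w_\infty$. Let (sink, $+$) be $w^*$, and give it two edges to $w_\infty$. The root and $w^*$ each have a stage of their own.

From $(v,s)$, with $v$ in layer $l<d$, the unit proceeds as follows.

1. The coin $c_l$ is tossed twice. Heads then tails selects the first edge out of $v$. Tails then heads selects the second, if there is one. Every other outcome leads to $w_\infty$.
2. If the selected edge leads to $v'$ and has weight $\pm1$, the unit moves to $(v',\pm s)$.
3. If it leads to $v'$ and has weight $t_j$, the coin $u_j$ is tossed. Heads leads to $(v',s)$ and tails leads to $w_\infty$.

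This needs a bounded number of extra vertices for each $(v,s)$.

Fix a source-to-sink path of the program, of weight $\epsilon\mu$, where $\epsilon$ is a sign and $\mu$ is a monomial. From either starting sign, the unit follows this path to its end with probability $\mu\prod_l\gamma_l(1-\gamma_l)$. It then arrives at $w^*$ exactly when its starting sign was $\epsilon$. Summing over paths gives (2). The right side of (2) vanishes for all parameters exactly when $f=0$. Merging vertices now gives the CEG. ■

**Corollary 3** *The following problems are equivalent under polynomial time reductions: deciding whether a CEG implies a statement about labelled variables; deciding whether a binary CEG implies its root query; deciding whether a symbolic determinant vanishes identically.*

**Proof.** Combine theorems 1 and 2 with section 2.2. ■

A separation criterion need not be fast to be useful. It could ask us to exhibit a cut, a redrawn graph or a derivation, provided that the object is small and can be checked quickly. A sound and complete criterion of this kind would place the implied queries in NP. The argument of [12] shows what that would entail.

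**Corollary 4** *Suppose that the set of binary CEGs which imply their root query is in NP. Then either $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$, or the permanent has no branching programs of polynomial size.*

**Proof.** Suppose both conclusions fail. It is known that if $\mathrm{NEXP}\subseteq\mathrm{P/poly}$, then every language in NEXP can be decided in polynomial time with an oracle for permanents of zero-one matrices [11, 12].

To simulate this oracle on matrices of order at most $n$, guess programs $p_1,\dots,p_n$ of polynomial size. They compute the permanents of orders $1,\dots,n$ exactly when

$$
p_1(T)=t_{11},\qquad p_i(T)=\sum_{j=1}^{i}t_{1j}\,p_{i-1}(T^{(j)})\quad(2\le i\le n).
$$

Here $T$ is a matrix of indeterminates of the appropriate order, and $T^{(j)}$ omits its first row and $j$th column. Each equation says that a program of polynomial size computes zero. By theorem 2 and the hypothesis, each has a certificate of polynomial size. Once these are checked, the programs answer the oracle calls. Hence $\mathrm{NEXP}\subseteq\mathrm{NP}$, contrary to the nondeterministic time hierarchy theorem. ■

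## 5 Limits on Graphical Criteria

Corollary 4 says that an efficient complete criterion would be hard to establish. It does not say that none exists. We now prove, without any unproved assumption, that none exists in two broad classes, both of which include d-separation in the case of BNs.

### 5.1 Criteria that read topology and colours

Regard a CEG with a root query as a relational structure. Its elements are the positions, the sink and the directed edges. Its relations give the head and tail of each edge, say which edges have the same colour and which positions the same stage, and mark $w_0$, $w^*$ and $w_\infty$. The colours are neither named nor ordered.

**Definition 4** A criterion is *$k$-local* if it gives the same answer on any two structures that satisfy the same sentences of first-order logic with counting quantifiers and $k$ variables.

Every property definable in fixed-point logic with counting is $k$-local for some fixed $k$ [15]. That logic can express reachability, cut vertices, ancestral closure, moralisation and the merging of positions, and it is closed under composing such constructions.

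We use Hella's characterisation [10]. Two structures of the same size satisfy the same $k$-variable sentences exactly when the second player can continue the following game for ever. There are $k$ pairs of pebbles. In each round the first player picks up a pair, and the second names a bijection between the structures. The first then places the pair on an element and its image. The pebbled pairs must always define a partial isomorphism.

**Theorem 3** *For every $k$ there are two binary square-free CEGs, with $O(k)$ positions and at most four at each distance from the root, which no $k$-local criterion distinguishes. One implies its root query and the other does not.*

**Proof.** We adapt the twisting construction of [2]. Take a connected bipartite cubic graph $G$, with sides $V_0,V_1$ and $m$ edges, such that deleting at most $k$ vertices always leaves a component containing more than half of the vertices of $G$. Call this the *large* component. Bipartite cubic expanders provide such graphs with $m=O(k)$.

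For $b=0,1$, list the edges of $G$ as $e^b_1,\dots,e^b_m$ in blocks of three, one block for each vertex of $V_b$. Choose the lists so that $e^0_m\ne e^1_m$. Each edge $e$ of $G$ is given a stage with colours $(e,0)$ and $(e,1)$. Bits are added modulo two.

For a function $\sigma$ from the vertices of $G$ to $\{0,1\}$, define a graph $\mathcal C(\sigma)$ as follows. It has vertices $(b,i,s)$ for $1\le i\le m$ and bits $b,s$, where $s=0$ if $i=1$. The vertex $(b,i,s)$ lies in the stage of $e^b_i$. Its edge of colour $(e^b_i,a)$ is called $(b,i,s,a)$ and leads to

$$
(b,\;i+1,\;s+a+c).
$$

Here $c=\sigma(v)$ if $e^b_i$ ends the block of $v$, and $c=0$ otherwise. Read $(b,m+1,0)$ as $w^*$ and $(b,m+1,1)$ as $w_\infty$. The root leads to $(0,1,0)$ and $(1,1,0)$, and $w^*$ has two edges to $w_\infty$. The root and $w^*$ each have their own stage.

The graph is square-free. The set of colour sequences leaving $(b,i,s)$ determines $i$ by the number of tosses remaining, $b$ by the last of these tosses, and $s$ by which outcomes lead to $w^*$. So no vertices merge, and $\mathcal C(\sigma)$ is a CEG.

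Let $\delta_e=\theta_{(e,0)}-\theta_{(e,1)}$ and $\sigma(V_b)=\sum_{v\in V_b}\sigma(v)$. The unit reaches $w^*$ when the sum of its outcomes equals $\sigma(V_b)$, so

$$
P(w^*\mid X_0=b)=\tfrac12\Big(1+(-1)^{\sigma(V_b)}\prod_e\delta_e\Big).
$$

Thus the root query is implied exactly when $\sigma(V_0)=\sigma(V_1)$. Fix a vertex $r_0$ of $G$, with indicator function $1_{r_0}$. Then $\mathcal C(0)$ implies its root query and $\mathcal C(1_{r_0})$ does not.

All the structures $\mathcal C(\sigma)$ have the same elements. For a set $F$ of edges of $G$, let $\partial F(v)$ be the parity of the number of edges of $F$ at $v$. Define a permutation $\iota_F$ of the elements by

$$
(b,i,s)\mapsto(b,i,s+\phi),\qquad (b,i,s,a)\mapsto\big(b,i,s+\phi,a+1_F(e^b_i)\big),
$$

where $\phi$ is the parity of the number of edges of $F$ preceding $e^b_i$ in its block. All other elements are fixed.

This permutation preserves tails, stages and colour classes, and also heads inside a block. At the last entry of the block of $v$, the head of an edge is fixed by $\iota_F$, while $s+a$ changes by $\partial F(v)$. Hence $\iota_F$ is an isomorphism from $\mathcal C(0)$ to $\mathcal C(\partial F)$.

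Say that $v$ *owns* the elements $(b,i,s)$ and $(b,i,s,a)$ belonging to its block, and let $r_0$ own the remaining elements. Then $\iota_F$ preserves owners, and its action on the elements owned by $v$ depends only on the edges of $F$ at $v$.

Now play the game on $\mathcal C(0)$ and $\mathcal C(1_{r_0})$. Let $O$ be the set of owners of pebbled elements. The second player maintains a set $F$ and a vertex $r$ such that:

1. the pebbled pairs agree with $\iota_F$;
2. $\partial F=1_r+1_{r_0}$;
3. $r$ lies in the large component of $G-O$.

By condition 2, $\mathcal C(\partial F)$ and $\mathcal C(1_{r_0})$ differ only in the heads of edges owned by $r$. By condition 3 none of these edges is pebbled. So the pebbles define a partial isomorphism. Initially take $F=\emptyset$ and $r=r_0$.

When a pair is picked up, the remaining owners form a set $O'$ of at most $k-1$ vertices, and $r$ lies in the large component of $G-O'$. For each vertex $v$, choose $r_v$ in the large component of $G-(O'\cup\{v\})$. This component is contained in the large component of $G-O'$. So there is a path from $r$ to $r_v$ avoiding $O'$; let $F_v$ be its set of edges.

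The second player names the map which acts as $\iota_{F\triangle F_v}$ on the elements owned by $v$. It is a bijection because owners are preserved. If the pebble is placed on an element owned by $v$, replace $(F,r)$ by $(F\triangle F_v,r_v)$. No edge of $F_v$ meets $O'$, so the earlier pebbles are unaffected and all three conditions still hold. ■

Thus a criterion that is sound and complete for square-free CEGs with at most $N$ positions can be $k$-local only if $k=\Omega(N)$.

### 5.2 Criteria that apply rules

Theorem 3 leaves open a different approach, close to the one suggested in [19]. We could prepare a stock of intermediate statements, perhaps about several redrawn trees, and close the elicited equalities under rules such as decomposition and weak union. Such a scheme may refer to individual colours by name.

Fix a CEG, a query and a list of *candidate equalities*. Each candidate identifies two stages under a given matching of their colours. For a set $J$ of candidates, let $\Phi(J)=1$ if the query is implied once the equalities in $J$ are imposed, and let $\Phi(J)=0$ otherwise.

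**Definition 5** A *rule system* has a finite set of facts, including a goal and one input for each candidate. Its rules have the form "if these facts hold, then so does that fact". Its size is the total number of occurrences of facts in its rules. It is *exact* if one of the following holds:

1. for every $J$, the goal follows from the inputs in $J$ if and only if $\Phi(J)=1$;
2. for every $J$, the goal follows from the inputs outside $J$ if and only if $\Phi(J)=0$.

The facts may mean anything, and the system may be designed for the particular graph, query and list of candidates. The first kind of system derives independence, and the second derives dependence. For a BN on $n$ ordered variables, the elicited constraints are the missing arcs. The search for d-connecting paths is then a system of the second kind, of size polynomial in $n$.

**Theorem 4** *There is a constant $c>0$ and an infinite family of binary CEGs with recurring stages, each with a root query and a list of candidate equalities, such that every exact rule system for a member with $N$ positions has size at least $2^{N^c}$.*

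**Proof.** Apply theorem 2 to a program of polynomial size for

$$
f=\det\big(t_{ij}-t'_{ij}\big)_{1\le i,j\le n}.
$$

This gives a CEG with $N=n^{O(1)}$ positions. Let candidate $(i,j)$ identify the stages of $t_{ij}$ and $t'_{ij}$, matching heads with heads.

Imposing $J$ makes the entries indexed by $J$ zero and leaves the others algebraically independent. The determinant is then non-zero exactly when the complement of $J$, viewed as a bipartite graph, has a perfect matching [5]. Writing $\mathrm{Match}$ for the indicator of this property, equation (2) gives

$$
\Phi(J)=1-\mathrm{Match}(J^c).
$$

A rule system of size $R$ reaches its closure within $R$ rounds, and each round can be computed with $O(R)$ AND and OR gates. A system of the second kind therefore gives a monotone circuit of size $O(R^2)$ for $\mathrm{Match}$. A system of the first kind gives one for $\Phi$. Exchanging AND with OR, and the constants 0 with 1, turns that circuit into one for $\mathrm{Match}$.

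Monotone circuits for bipartite perfect matching on $n+n$ vertices require size $2^{n^{\Omega(1)}}$ [3], a strengthening of Razborov's bound $n^{\Omega(\log n)}$ [16]. The theorem follows for all large $n$. ■

### 5.3 Measurements in a context-dependent order

Suppose that each edge is labelled with the value of a measurement variable, and that every route assigns each measurement variable exactly once. Now let the order of these assignments depend on the route. A subvector need no longer be a labelled variable, since one value of it may be spelt in several orders. This changes the complexity of the problem.

**Theorem 5** *For such CEGs, deciding whether $X\coprod Y\mid Z$ is implied, for disjoint subvectors $X,Y,Z$, is coNP-complete. It remains so for binary square-free CEGs whose routes realise the full product sample space and which have at most six positions at each distance from the root.*

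**Proof.** If the statement is not implied, there are values $x,y,z$ for which $p(x,y,z)p(z)-p(x,z)p(y,z)$ is a non-zero polynomial of degree at most $2L$. It is non-zero at some point with coordinates in the set $S$ of section 3.2, provided $2^b>2L$. Given the values and the point, each of the four probabilities is found by deleting the inconsistent edges and making one pass through the graph. So the problem is in coNP.

For hardness we read a formula in two orders, a device used in [6]. Given a formula in conjunctive normal form, take a bit $Z_j$ for each occurrence of a variable in it. Let $g_0(z)=1$ if all occurrences of each variable agree. Let $g_1(z)=1$ if the values given to the occurrences satisfy every clause. Otherwise these functions are zero. Then the formula is satisfiable exactly when $g_0(z)g_1(z)=1$ for some $z$. Reading the bits grouped by variable, $g_0$ can be computed with at most three states at each step. The same holds for $g_1$ when they are grouped by clause.

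Let the root determine a bit $H$, equal to one with probability $h$. The unit next generates $Z$, in the first order if $H=0$ and the second if $H=1$, and its vertices record the state of the computation of $g_H$. All vertices generating $Z_j$ form one stage, so $Z$ is independent of $H$.

The unit then generates a bit $X$. Its stage has parameter $\alpha'$ if $H=0$ and $g_0(Z)=1$, and parameter $\alpha$ otherwise. Finally it generates a bit $Y$, from a stage with parameter $\beta'$ if $H=1$ and $g_1(Z)=1$, and $\beta$ otherwise. Labels are determined by colours, so they survive merging, and the resulting CEG has the stated form.

Given $(H,Z)$, the bits $X$ and $Y$ are independent. Therefore

$$
\mathrm{Cov}(X,Y\mid Z=z)=h(1-h)\,(\alpha'-\alpha)(\beta-\beta')\,g_0(z)\,g_1(z).
$$

Two bits are independent exactly when their covariance is zero. So $X\coprod Y\mid Z$ is implied exactly when the formula is unsatisfiable. ■

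## 6 Discussion

For labelled variables, the interrogation problem of [19] has a complete solution in randomised polynomial time, whatever the staging. It includes finding the coarsest function of an observation that loses no information about a variable of interest. The solution is algebraic, and theorems 2, 3 and 4 explain why. The problem contains symbolic determinant identity testing, and neither a $k$-local criterion with fixed $k$ nor a rule system of polynomial size can capture it.

These results do not conflict with criteria that are only claimed to be sound, or that are complete for narrower classes of graphs or queries. Nor do they decide the conjecture in section 4.2 of [19], which concerns only the trees of a BN.

One case is not settled here. Theorems 3 and 5 hold for square-free graphs, but theorems 2 and 4 use recurring stages. In a binary square-free CEG, regard each stage as a Boolean variable. Each branch from the root is then a read-once Boolean branching program, and $P(w^*\mid X_0)$ is the multilinear extension of the function it computes. The root query is therefore exactly the equivalence problem studied in [1]. We do not know whether it can be decided in deterministic polynomial time.
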